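# An Elementary Proof of the Local Stability of the MPCC Feasible Set under SMFC

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jongen, Rückmann and Shikhman showed that the feasible set of a mathematical program with complementarity constraints (MPCC) keeps its local homeomorphism type under small $C^1$-perturbations, provided that their Strong Mangasarian-Fromovitz Condition (SMFC) holds. We give a short proof of this theorem by ordinary differential calculus. A fixed linear projection is shown to map each perturbed feasible set, locally, bijectively onto the same ball. Injectivity follows from the mean value theorem, and surjectivity from minimizing a $C^1$-function over a ball. No implicit function theorem, generalized derivative, fixed point theorem or continuation argument is needed. The Lipschitz manifold property under SMFC follows at once. We also give brief proofs that SMFC is equivalent to the Mangasarian-Fromovitz Condition (MFC) if there are two complementarity constraints, or if the active gradients are linearly independent.

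**Keywords**: Complementarity constraints, Local stability, Strong Mangasarian-Fromovitz Condition, Merit function, Lipschitz manifold.

## 1 Introduction

Let $1\le k\le n$, and let $F=(F_{j,i})$, $j=1,2$, $i=1,\dots,k$, be a family of functions from $C^1(\mathbb R^n,\mathbb R)$. In a mathematical program with complementarity constraints (MPCC), an objective function is minimized over the set

$$
M[F]:=\{x\in\mathbb R^n \mid \min\{F_{1,i}(x),F_{2,i}(x)\}=0,\ i=1,\dots,k\}.
$$

The distance from $F$ to a second family $\tilde F$ of $C^1$-functions is measured by

$$
d(\tilde F,F):=\max_{j,i}\ \sup_{x\in\mathbb R^n}\Big(|\tilde F_{j,i}(x)-F_{j,i}(x)|+\|\nabla\tilde F_{j,i}(x)-\nabla F_{j,i}(x)\|\Big).
$$

The next two definitions are due to Jongen, Rückmann and Shikhman [6, 7].

**Definition 1.1** We call $M[F]$ *locally stable* at $\bar x\in M[F]$ if, for some neighborhood $V$ of $\bar x$ and some $\delta>0$, the sets $M[\tilde F]\cap V$ and $M[F]\cap V$ are homeomorphic whenever $d(\tilde F,F)\le\delta$.

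For smooth equality and inequality constraints, stability is governed by the Mangasarian-Fromovitz Constraint Qualification (cf. [4]). Its counterparts for MPCC involve the nonempty compact convex sets

$$
C_i(\bar x):=\operatorname{conv}\{\nabla F_{j,i}(\bar x)\mid F_{j,i}(\bar x)=0,\ j=1,2\},\qquad i=1,\dots,k.
$$

**Definition 1.2 (MFC and SMFC)** Let $\bar x\in M[F]$.

The *Mangasarian-Fromovitz Condition* (MFC) holds at $\bar x$ if $w_1,\dots,w_k$ are linearly independent for every choice of $w_i\in C_i(\bar x)$.

The *Strong Mangasarian-Fromovitz Condition* (SMFC) holds at $\bar x$ if, for some $k$-dimensional subspace $E\subset\mathbb R^n$, the orthogonal projections $P_Ew_1,\dots,P_Ew_k$ onto $E$ are linearly independent for every choice of $w_i\in C_i(\bar x)$.

The main theorem of [6] (Theorem 3.2 there) says that SMFC implies local stability. Our goal is an elementary proof of it. The standing Assumption A1 of [6], namely linear independence of the active gradients within each pair, is not imposed here.

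In [6], Clarke's Implicit Function Theorem is used to write $M[F]$ as a graph. The perturbed sets are confined to a tube around this graph, and $F$ is joined to $\tilde F$ by a homotopy. Solutions are then continued by repeated use of Clarke's theorem, forwards for existence and backwards for uniqueness. A monograph account of the subject is [11]. Instead of the continuation one could invoke the perturbation theorem for Lipschitz equations of Jongen, Klatte and Tammer [5], or a quantitative form of Clarke's theorem as in [10]. This moves the essential point, unique solvability on a fixed neighborhood, into the quoted result. All these routes depend on generalized Jacobians. Already the proof of Clarke's inverse function theorem [1] draws on Rademacher's theorem, a separation argument and nonsmooth calculus.

The proof below uses the mean value theorem, the vanishing of the gradient at an interior minimizer, and compactness. Its ingredients have well-known ancestors. Proving injectivity by a mean value argument and surjectivity by minimizing a residual is a classical approach to the inverse function theorem (cf. [12]), and Clarke [1] follows it too. Proposition 2.1 is a nonlinear form of the uniqueness argument for vertical linear complementarity problems (cf. [13, 15]). Proposition 2.2 adapts the sign argument by which stationary points of smooth merit functions are shown to solve complementarity problems [3, 14], and our merit function is a variant of those in [8, 9]. What we add is the observation that both arguments lead to a linear dependence of exactly the kind which SMFC excludes. They can therefore be applied directly to the perturbed data.

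Section 2 contains the two propositions and illustrates them in dimensions 2 and 3. In Section 3 we deduce local stability (Theorem 3.1) and the Lipschitz manifold property (Corollary 3.1) from SMFC. We close with a comparison of MFC and SMFC in two special cases, which is independent of the stability proof.

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\bar B(0,\varepsilon)$ is the closed ball of radius $\varepsilon$ around $0\in\mathbb R^n$. For $t\in\mathbb R$ we write $t_+:=\max\{t,0\}$ and $t_-:=\min\{t,0\}$.

## 2 Elementary relations and examples

In the two propositions of this section, $Q,D_1,\dots,D_k\subset\mathbb R^n$ are convex sets such that

$$
\nabla F_{j,i}(x)\in D_i\quad\text{for all }x\in Q,\ j=1,2,\ i=1,\dots,k. \tag{1}
$$

The first relation concerns pairs of feasible points.

**Proposition 2.1 (Secant relation)** *Assume (1), and let $x,x'\in M[F]\cap Q$. Then for each $i$ there is $w_i\in D_i$ with $w_i^T(x'-x)=0$.*

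**Proof.** Choose $j$ with $F_{j,i}(x)=0$. Since $F_{j,i}(x')\ge0$, the mean value theorem gives $u\in D_i$ with $u^T(x'-x)\ge0$. Exchanging $x$ and $x'$, we find $v\in D_i$ with $v^T(x'-x)\le 0$. A suitable convex combination of $u$ and $v$ serves as $w_i$. □

The second relation concerns infeasible points. Put

$$
\psi(a,b):=a_+^2b_+^2+a_-^2+b_-^2,\qquad
\Psi_F(x):=\sum_{i=1}^k\psi\big(F_{1,i}(x),F_{2,i}(x)\big).
$$

The function $\psi$ is nonnegative and of class $C^1$, and it vanishes exactly where $\min\{a,b\}=0$. Hence $\Psi_F$ is a nonnegative $C^1$-function with zero set $M[F]$.

**Proposition 2.2 (Gradient relation)** *Assume (1), and let $x\in Q\setminus M[F]$. Then $\nabla\Psi_F(x)=\sum_{i=1}^k\lambda_iw_i$ with vectors $w_i\in D_i$ and real numbers $\lambda_i$ that are not all zero.*

**Proof.** We have

$$
\nabla\psi(a,b)=
\begin{cases}
2ab\,(b,a)^T & \text{if }\min\{a,b\}>0,\\
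2\,(a_-,b_-)^T & \text{if }\min\{a,b\}\le0.
\end{cases}
$$

The two components never have opposite signs. Thus $\nabla\psi(a,b)=\lambda(\theta,1-\theta)^T$ with $\theta\in[0,1]$, where $\lambda=0$ only if $\min\{a,b\}=0$. Let $\lambda_i,\theta_i$ be these numbers for the point $(F_{1,i}(x),F_{2,i}(x))$. The chain rule gives the assertion with

$$
w_i:=\theta_i\nabla F_{1,i}(x)+(1-\theta_i)\nabla F_{2,i}(x)\in D_i.\qquad\square
$$

Two examples taken from [6] show what these relations detect. They are not needed for the proofs.

**Example 2.1 (2D, nonstable: one point → two points or none)**
Consider $\min\{x_1,x_2\}=0$, $\min\{\tau-x_1,\tau-x_2\}=0$. For $\tau=0$ only the origin is feasible, and $C_1(0)$, $C_2(0)$ contain the dependent vectors $w_1=(\tfrac12,\tfrac12)^T$ and $w_2=-w_1$, respectively. For $\tau>0$ the feasible points are $(\tau,0)$ and $(0,\tau)$. Their difference is orthogonal to $w_1$ and $w_2$, as in Proposition 2.1. For $\tau<0$ no point is feasible. At $(\tau/2,\tau/2)$, Proposition 2.2 then reads $\nabla\Psi_F=2\tau(w_1+w_2)=0$. □

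**Example 2.2 (3D, stable: a broken line)**
Consider $\min\{x_1,x_2\}=0$, $\min\{x_3-x_2,x_3\}=0$ at the origin. Here $w_1=(s,1-s,0)^T$ and $w_2=(0,-t,1)^T$ with $s,t\in[0,1]$. Their scalar products with $(1,1,0)^T$ and $(0,0,1)^T$ form a matrix of determinant 1. So SMFC holds with $E=\{x\mid x_1=x_2\}$. Each plane $x_1-x_2=\tau$ parallel to $E$ contains exactly one feasible point, namely $(\tau_+,-\tau_-,-\tau_-)$. □

## 3 Sufficiency of SMFC

We show that under SMFC the picture of Example 2.2 is always valid locally, and that it survives perturbations.

**Theorem 3.1 (SMFC implies local stability, cf. [6])** *Let SMFC hold at $\bar x\in M[F]$. Then $M[F]$ is locally stable at $\bar x$.*

**Proof.** After a Euclidean motion we have $\bar x=0$ and $E=\{0\}\times\mathbb R^k$. We write $x=(y,z)\in\mathbb R^{n-k}\times\mathbb R^k$.

*Step 1: Localization.* Linear independence is an open condition, and the sets $C_i(0)$ are compact. Hence, for some $\varepsilon>0$, the compact convex sets $D_i:=C_i(0)+\bar B(0,\varepsilon)$ satisfy:

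$$
P_Ew_1,\dots,P_Ew_k\ \text{ form a basis of }E\text{ for every choice of }w_i\in D_i. \tag{2}
$$

Put $Z:=\{z\mid\|z\|\le r\}$ and $Q:=\{y\mid \|y\|\le r\}\times Z$. By continuity we can take $r>0$ so small that, whenever $d(\tilde F,F)\le r$,

$$
\nabla\tilde F_{j,i}(Q)\subset D_i\ \text{ if }F_{j,i}(0)=0,\qquad
\tilde F_{j,i}>0\text{ on }Q\ \text{ if }F_{j,i}(0)>0 .
$$

For each index $(j,i)$ of the second kind we replace, in $F$ and in every $\tilde F$, the corresponding function by a copy of the other member of its pair, which is of the first kind. This neither changes $M[\tilde F]\cap Q$ nor increases $d(\tilde F,F)$. So we may assume that all families $\tilde F$ under consideration, including $F$, satisfy (1).

*Step 2: For each $y$ there is at most one feasible point.* Let $x=(y,z)$ and $x'=(y,z')$ lie in $M[\tilde F]\cap Q$. By Proposition 2.1, $x'-x$ is orthogonal to certain vectors $w_i\in D_i$, $i=1,\dots,k$. As $x'-x$ belongs to $E$, it is also orthogonal to all $P_Ew_i$. Now (2) gives $x'=x$.

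*Step 3: For each small $y$ there is a feasible point.* By Step 2, the origin is the only point of $M[F]$ in $\{0\}\times Z$. Therefore

$$
\Psi_F(0,0)=0<m:=\min_{\|z\|=r}\Psi_F(0,z).
$$

Since $F$ and $\psi$ are uniformly continuous on bounded sets, there is $\delta\in(0,r]$ such that

$$
|\Psi_{\tilde F}(y,z)-\Psi_F(0,z)|<m/2\quad\text{whenever } d(\tilde F,F)\le\delta,\ \|y\|\le\delta,\ z\in Z .
$$

Fix such $\tilde F$ and $y$. The function $\Psi_{\tilde F}(y,\cdot)$ is smaller than $m/2$ at the center of $Z$ and larger than $m/2$ on its boundary. So its minimum over $Z$ is attained at an interior point $z$, and $P_E\nabla\Psi_{\tilde F}(y,z)=0$. If $(y,z)$ were infeasible, Proposition 2.2 would turn this into a nontrivial relation $\sum_i\lambda_iP_Ew_i=0$, contrary to (2). Thus $(y,z)\in M[\tilde F]$.

*Conclusion.* Put $Y:=\{y\mid\|y\|\le\delta\}$ and $V:=Y\times Z$, and let $d(\tilde F,F)\le\delta$. By Steps 2 and 3, the map $(y,z)\mapsto y$ is a continuous bijection from the compact set $M[\tilde F]\cap V$ onto $Y$, hence a homeomorphism. This applies to $\tilde F=F$ as well, so $M[\tilde F]\cap V$ and $M[F]\cap V$ are homeomorphic. □

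The case $n=k$ is included, with $Y$ a single point. Since the point $z$ from Step 3 is interior to $Z$, the open neighborhood $\operatorname{int}V$ may be used in place of $V$.

The secant relation also yields the Lipschitz structure found in [6].

**Corollary 3.1** *Under SMFC at $\bar x$, the sets $M[\tilde F]\cap V$, $d(\tilde F,F)\le\delta$, from the preceding proof are graphs of Lipschitz maps $Y\to Z$ with a common Lipschitz constant. In particular, $M[F]$ is a Lipschitz manifold of dimension $n-k$ if SMFC holds at all of its points.*

**Proof.** Let $(y,z),(y',z')\in M[\tilde F]\cap V$. Arrange the vectors $w_i^T$ from Proposition 2.1 as the rows of a matrix $[B,A]$ with $A\in\mathbb R^{k\times k}$. By (2), $A$ is nonsingular, and so

$$
z'-z=-A^{-1}B\,(y'-y).
$$

The norm $\|A^{-1}B\|$ is continuous, hence bounded, on the compact set $D_1\times\dots\times D_k$. This set does not depend on $\tilde F$. □

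Finally, we turn to MFC. It follows from SMFC, and for $n=k$ the two conditions are the same. The journal version [7] establishes their equivalence in two further cases, for which there are short direct arguments.

**Theorem 3.2 (cf. [7])** *Let $\bar x\in M[F]$. Suppose that $k=2$, or that the gradients $\nabla F_{j,i}(\bar x)$, taken over all $(j,i)$ with $F_{j,i}(\bar x)=0$, are linearly independent. Then MFC and SMFC are equivalent at $\bar x$.*

**Proof.** Assume MFC. It suffices to find $p_1,\dots,p_k\in\mathbb R^n$ with

$$
\det\big(w_i^Tp_l\big)_{i,l=1}^k\ne0\quad\text{for every choice of }w_i\in C_i(\bar x). \tag{3}
$$

Indeed, $E:=\operatorname{span}\{p_1,\dots,p_k\}$ is then $k$-dimensional, and SMFC follows from $w_i^Tp_l=(P_Ew_i)^Tp_l$.

Let $k=2$. Every point of $\operatorname{conv}\big(C_1(\bar x)\cup\pm C_2(\bar x)\big)$ has the form $\theta w_1\pm(1-\theta)w_2$ with $\theta\in[0,1]$ and $w_i\in C_i(\bar x)$. By MFC, neither of these two compact convex sets contains $0$. Separating each of them strictly from $0$, we obtain $p_1,p_2$ for which the matrix in (3) always has the sign pattern

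$$
\begin{pmatrix}+&+\\ +&-\end{pmatrix}.
$$

Its determinant is therefore negative.

If the active gradients are linearly independent, choose $p_l$ so that, for all active $(j,i)$, the number $\nabla F_{j,i}(\bar x)^Tp_l$ equals $1$ if $i=l$ and $0$ otherwise. The matrix in (3) is then the identity. □

The preprint [6] also asserts the equivalence for $n\ge2k$. We neither use nor prove this assertion. It amounts to the equivalence for all $n\ge k$, which [6] leaves open. To see this, add variables on which $F$ does not depend. This makes $n$ arbitrarily large and affects neither MFC nor the solvability of (3), which is a restatement of SMFC. The general equivalence problem is studied in [2].
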